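# NODISC: Perfect ReLU Classifiers Need Not Have Discriminative Components

Claude

*Autonomous unpublished manuscript*

## Abstract

DISCEDIT prunes and edits a classifier by finding filters whose class-conditional distributions are far apart in Total Variation (TV), and it estimates this distance from moments. We show that in the worst case neither higher moments nor the exact TV distance can make this approach succeed.

For inputs made of $n$ patches of dimension $q\ge2$, any depth $L$ and any $m\ge3$, we construct a two-class task that a convolutional ReLU network with $L$ hidden layers and $(2m-1)q$ channels solves without error. Let $\eta=\frac12(2/m)^q$, and take any ReLU network with $T$ units in its first $L-1$ layers. In its first $L$ layers, every group of fewer than $nq$ units has TV distance at most $(T+2)\eta$. Its first $L-1$ layers, taken together, admit no moment-based lower bound above $(T+1)\eta$ at any moment order below $1/\eta$.

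For $L\ge3$ we prove a converse, which for fully connected networks matches up to polynomial factors and the constant in the base of the exponential. The construction also gives an exponential separation between adjacent depths at width $7d$ in dimension $d$, where the previous construction needed width $O(d^4)$. Our tasks are worst-case examples whose mass lies close to the decision boundary.

## 1 Introduction

Editing a trained network requires knowing which of its components matter. According to the *discriminative filters hypothesis* of Murti, Narshana and Bhattacharyya [1], an accurate convolutional classifier relies on filters whose feature maps already separate the classes. Murti and Bhattacharyya [2] measure this separation by the TV distance, bound the distance from below using moments of a witness function, and use the bound for structured pruning and class unlearning.

Their bound is not tight, which raises three questions. First, would the exact TV distance always reveal a discriminative filter, perhaps after retraining the network or grouping its filters? Second, would higher moments of entire layers reveal the separation? Third, how wide must a network be before a discriminative filter becomes possible? We answer the first two questions negatively and give nearly matching bounds for the third. Below, the input consists of $n$ patches of dimension $q\ge 2$, its dimension is $d=nq$, and $\eta=\frac12(2/m)^q$ with $m\ge3$.

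**A task with no discriminative filter:** We construct a task solved by a ReLU network with $L$ hidden layers and $(2m-1)q$ channels. In every ReLU network with $T$ units in its first $L-1$ layers, any $d-1$ units from the first $L$ layers have TV distance at most $(T+2)\eta$ (Theorem 1). The weights are arbitrary, so the bound holds for every training method.

**A limit on all moment bounds:** If the two classes are placed sufficiently close together, moments of order below $1/\eta$ certify a distance of at most $(T+1)\eta$, even for all features of the first $L-1$ layers jointly (Theorem 2). The true distance for these features, with the input included, is 1.

**A converse:** For $L\ge3$, any task solved by a network of this convolutional type with $N\ge q$ channels has an almost perfectly discriminative filter in a network of the same depth with $O(N(eN/q)^q)$ channels. For fully connected networks, the upper and lower bounds nearly match at every width from $3N$ upward (Theorem 3 and Corollary 3).

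### 1.1 Related Work

**Discriminative components** It is classical that features which are useless separately can be useful together [3]. Experiments also suggest that class-selective units are not needed for generalization [4]. These works concern a given set of features or particular trained networks. Our bound holds at once for all features that ReLU networks of a given size can compute.

**Moment bounds on the TV distance** Nishiyama [5] found the tight bound from means and variances on the line. Lasserre [6] gave a hierarchy of moment bounds that converges to the TV distance. Theorem 2 limits these bounds as well as those of [2].

**Depth separation** Folding constructions show that depth creates many linear regions [7, 8]. The closest earlier work is by Safran [9], who proved the first exponential separation between all adjacent depths. His target has $L\ge2$ hidden layers and width $O(d^4)$. Every network with $L-1$ hidden layers and width at most $2^d/(2d(L-1))$ has squared error at least $1/24$ against it.

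We use his recursion, in which each layer makes many small copies of a hard instance and a competing layer is affine on most copies. The layer-collapse step goes back to [10]. His result does not bound the TV distance of a filter, which permits arbitrary post-processing: on each innermost copy, his target is a function of one coordinate.

Our construction differs in two ways. The innermost instance consists of thin slabs with well-spread normals, which defeats both post-processing and moments. (Thin slabs that hide from low moments also appear in statistical query lower bounds [11].) We also replace general position by a weaker spreading property, which can be achieved with linear width and shared weights.

## 2 Background and Notation

**Notation** Let $\sigma(t)=\max(t,0)$. A *task* is a pair $(\mathbb P,\mathbb Q)$ of class-conditional distributions on $\mathbb R^d$ with densities. For a map $g$, let $\mathrm{TV}_g$ be the TV distance between the laws of $g(X)$ under $\mathbb P$ and under $\mathbb Q$. With equal priors, the Bayes error of the features $g$ is $\frac12(1-\mathrm{TV}_g)$.

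In a *ReLU network*, each unit of layer $l$ applies $\sigma$ to an affine function of the input and of the units in earlier layers. This covers convolutions, skip connections, average pooling and inference-time batch normalization. The feature map of a filter is a group of units. A *depth-$L$ readout* is an affine function of the input and of the units in layers $1,\dots,L-1$.

**Definition 1.** Write $x=(x_1,\dots,x_n)$ with $x_p\in\mathbb R^q$. A *patch network* with $L$ hidden layers and $N$ channels computes $f(x)=\sum_p\varphi(x_p)$, where $\varphi$ is a fully connected ReLU network with $L$ hidden layers of width at most $N$ and no skip connections. It *solves* a task if $f>0$ almost surely under $\mathbb P$ and $f<0$ almost surely under $\mathbb Q$.

A patch network consists of a convolution over non-overlapping patches, then $1\times1$ convolutions, then global pooling and a linear head. For $n=1$ it is an ordinary fully connected network.

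**Background** Theorem 1 of [2] states that for every square-integrable witness $\psi$ of the features $g$,

$$\mathrm{TV}_g\ \ge\ \frac{(\mathbb E_{\mathbb P}\psi-\mathbb E_{\mathbb Q}\psi)^2}{2(\mathbb E_{\mathbb P}\psi^2+\mathbb E_{\mathbb Q}\psi^2)}.\tag{1}$$

For two classes, the DISCEDIT score of a filter is twice the right-hand side, maximized over a family of witnesses. The best possible bound from moments of order at most $k$, denoted $D_{\mathrm{TV}}$ in [2], is the infimum of the TV distance over all pairs of distributions with those moments.

## 3 Tasks without Discriminative Components

Throughout Sections 3 and 4, fix integers $q\ge2$, $m\ge3$ and $n,L\ge1$, and set

$$d=nq,\qquad \eta=2^{q-1}/m^q .$$

### 3.1 An Upper Bound on the Exact TV Distance

The parameter $\tau$ below controls the distance between the classes.

**Theorem 1.** *There are a patch network $f^*$ with $L$ hidden layers and $(2m-1)q$ channels, a number $\tau_0>0$, and for each $\tau\in(0,\tau_0]$ a task on $[-1,m]^d$ solved by $f^*$, with the following property. In any ReLU network with $T$ units in its first $L-1$ layers, every vector $g$ of fewer than $d$ depth-$L$ readouts satisfies*

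$$\mathrm{TV}_g\le(T+2)\eta .$$

*For $\tau=\tau_0$, the supports of the two classes are at distance at least $(d\,m^{q^3})^{-O(L)}$.*

*Proof Sketch.* The innermost task consists of many pairs of thin parallel slabs, with one slab of each pair assigned to each class. An affine map of rank below $d$ has a kernel direction. For most pairs, a short shift in that direction carries one slab almost onto the other. Each further layer of $f^*$ copies the task to many locations, and any hyperplane meets at most an $\eta$ fraction of the copies. The competing network is therefore affine on most innermost copies. The full proof is in Appendix A.3. □

**Corollary 1.** *In the setting of Theorem 1, any group $g$ of fewer than $d$ units from the first $L$ layers has $\mathrm{TV}_g\le(T+2)\eta$. In particular, a filter in these layers whose feature map has fewer entries than the input has DISCEDIT score at most $2(T+2)\eta$, for every witness.*

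*Proof.* Each such unit is a function of a depth-$L$ readout, and applying a function cannot increase the TV distance. The second claim follows from (1). □

For example, take $224\times224$ colour images, $4\times4$ patches and $m=4$. Then $q=48$, the network $f^*$ has 336 channels, and $\eta=2^{-49}$. In every ReLU network with $L$ hidden layers and at most $10^9$ units, each feature map smaller than the input has TV distance below $2\cdot10^{-6}$. For $L\le 900$ this includes every filter of $f^*$ itself, which makes no errors.

*Remark 3.1.* The group size cannot be increased. The first layer of $f^*$ contains the $d$ units $\sigma(x_i+1)$, which determine the input and so have TV distance 1.

*Remark 3.2.* A small margin is unavoidable. Suppose the last-layer units lie in $[0,1]$, the output weights have $\ell_1$ norm 1, and the margin is $\gamma$. Then the class means of some unit differ by at least $2\gamma$, so its TV distance is at least $2\gamma$. This is the discriminator argument of [12].

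Nevertheless, the phenomenon does not require an exponentially small separation. For fixed $q$ and $L$, the separation at $\tau=\tau_0$ is inverse polynomial in $m$ and $n$. For patch networks of the size of $f^*$, the bound in Theorem 1 is then $O(nm^{1-q})$.

### 3.2 A Depth Hierarchy at Linear Width

**Corollary 2.** *For all $d\ge2$ and $L\ge1$, there is a task on $\mathbb R^d$ solved by a ReLU network with $L$ hidden layers and width $7d$, on which every ReLU network with $L-1$ hidden layers and $T$ units has accuracy at most $\frac12+(T+2)2^{-d-2}$ under equal priors. This remains true if an arbitrary measurable function is applied to up to $d-1$ outputs.*

*Proof.* Apply Theorem 1 with $n=1$ and $m=4$. □

On the support of the task, $|f^*|/(3\tau)$ lies in $[\frac13,1]$ (Appendix A.2). So the shallower network also has squared error at least $\frac19\left(\frac12-(T+2)2^{-d-2}\right)$ against $f^*/(3\tau)$. Unlike the target of [9], this function is claimed to be bounded only on the support.

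## 4 Limits of Moment-Based Lower Bounds

Moment bounds can be applied to whole layers, which Theorem 1 does not cover. We now show that this does not help before layer $L$.

**Theorem 2.** *Take the task of Theorem 1 with $\tau$ below a positive threshold that depends only on $q$, $m$ and $n$. For any ReLU network with $T$ units in its first $L-1$ layers, let $Z$ be the vector consisting of the input and all these units. There is a distribution $\widetilde{\mathbb Q}$ on $[-1,m]^d$ such that*

$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb Q})\le(T+1)\eta$$

*and every moment of $Z$ of order below $1/\eta$ is the same under $\widetilde{\mathbb Q}$ and $\mathbb Q$.*

*Proof Sketch.* A nonzero polynomial that vanishes on the central hyperplanes of all the slab pairs has degree at least $1/\eta$. It follows that the two innermost classes have nearly equal moment vectors in the interior of the moment set. Changing an $\eta$ fraction of one class then gives it the moments of the other. The full proof is in Appendix A.4. □

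Although $\mathrm{TV}_Z=1$, every valid lower bound computed from these moments is thus at most $(T+1)\eta$. This includes $D_{\mathrm{TV}}$ at any order below $1/\eta$, and (1) for polynomial witnesses of degree below $1/(2\eta)$. Since $\widetilde{\mathbb Q}$ is a distribution of actual inputs, knowing the weights or the range of the features does not help.

*Remark 4.1.* Layer $L$ cannot be included. The output $f^*$ is an affine witness of that layer, and it is uniform on $[\tau,3\tau]$ under $\mathbb P$ and on $[-3\tau,-\tau]$ under $\mathbb Q$. For this witness, the right-hand side of (1) equals $12/13$.

## 5 The Width Needed for a Discriminative Filter

In this section, we show that the exponential rate in Theorem 1 has the right form.

**Theorem 3.** *Suppose a task is solved by a patch network with $L\ge3$ hidden layers and $N\ge q$ channels, and let $R=(eN/q)^q$. For every integer $s\ge1$ and every $\delta>0$, there is a patch network with $L$ hidden layers and at most $3sN$ channels that has a filter $g$ with:*

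1. *$\mathrm{TV}_g\ge1-\delta$, if $s\ge R$;*
2. *$\mathrm{TV}_g\ge\min(1,s/R)-\delta$, if $n=1$.*

*Proof Sketch.* On each of its at most $R$ linear regions, the first layer can be merged into the second. We build the resulting shallower network for $s$ regions and switch each copy off outside its region. The full proof is in Appendix A.5. □

For $n=1$, define $\Gamma(d,N,L,W)$ as follows. Given a task, take the supremum of $\mathrm{TV}_g$ over single units $g$ in the first $L$ layers of ReLU networks of width at most $W$. Then take the infimum over all tasks solved with $L$ hidden layers of width $N$.

**Corollary 3.** *For $d\ge2$, $L\ge3$, $N\ge5d$ and $W\ge3N$,*

$$\min\Big\{1,\ \frac{W}{6N}\Big(\frac{d}{eN}\Big)^d\Big\}\ \le\ \Gamma(d,N,L,W)\ \le\ LW\Big(\frac{5d}{N}\Big)^d .$$

*Proof.* For the lower bound, use Theorem 3 with $s=\lfloor W/(3N)\rfloor\ge W/(6N)$. For the upper bound, use Corollary 1 with $m=\lfloor(N+d)/(2d)\rfloor\ge3$. Then $(2m-1)d\le N$, $2/m\le5d/N$ and $T+2\le LW$. □

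If also $L,N\le2^d$, the corollary gives $\Gamma=\min\{1,\ W\,(\Theta(d/N))^d\}$.

## 6 Conclusions

Perfect accuracy does not imply that a ReLU network has a discriminative filter. On the tasks constructed here, no ReLU network of the same depth and comparable size has one, so no sharpening of the TV bounds in [2] can find one. A general guarantee for such editing methods must assume more about the data, the margin or the training procedure.

We do not claim that natural data behave in this way, or that gradient descent finds $f^*$. When $q$ grows, our separation between the classes is exponentially small. Removing such scales from fixed-depth separations is known to meet circuit-complexity barriers [13]. The exact base in Corollary 3 remains open, as does the case of attention layers.

# Appendix

## A Proofs of Main Results

Let $K=[-1,m]^d$. A *pattern* is a vector $\pi\in\{0,\dots,m-1\}^q$. The indices $(i,j)$ range over $1\le i\le q$ and $1\le j\le m-1$. We write $\sum_{j\le\pi_i}$ for the sum over all pairs $(i,j)$ with $j\le\pi_i$; it has at most $qm$ terms.

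Let $\Pi=(\Pi_1,\dots,\Pi_n)$ be a tuple of independent uniform patterns. For a family $y_\pi\in\mathbb R^q$, write $y_\Pi=(y_{\Pi_1},\dots,y_{\Pi_n})\in\mathbb R^d$. Set

$$J=qm^{q(q+1)}+1,\quad D=16q^2m^2J,\quad \theta=(3q^2mD)^{-q},\quad \lambda=\frac{\theta}{8md},\quad \tau_0=\frac{\eta\theta}{32d^2}.$$

Note that $\log(1/\theta)=O(q^3\log m)$.

### A.1 Point Sets That Avoid Hyperplanes

**Lemma 1.** *Let $b_{ij}\in\mathbb Z^q$ satisfy $\|b_{ij}\|_\infty\le2$. There are vectors $u_{ij}$ with $\|u_{ij}\|_\infty\le1/(16q^2m^2)$ such that the points $y_\pi=\sum_{j\le\pi_i}(b_{ij}+u_{ij})$ satisfy*

$$\Pr\big(|\langle w,y_\Pi\rangle-t|\le\theta/\sqrt n\big)\le\eta\tag{2}$$

*for every unit vector $w\in\mathbb R^d$ and every $t\in\mathbb R$.*

*Proof.* Let $\chi_\pi$ be the 0/1 indicator vector of $\{(i,j):j\le\pi_i\}$. Let $V$ be the matrix with columns $b_{ij}+u_{ij}$, so that $y_\pi=V\chi_\pi$. Call patterns $\pi^0,\dots,\pi^q$ *independent* if their indicator vectors are affinely independent.

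An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ vectors with 0/1 entries. Hence any set of more than $2^{q-1}$ patterns contains an independent tuple.

For an independent tuple, the matrix $E$ with columns $\chi_{\pi^a}-\chi_{\pi^0}$, $1\le a\le q$, has rank $q$. So $\det(VE)$ is a polynomial of degree at most $q$ in the entries of the $u_{ij}$. It is not the zero polynomial, because $E$ has a left inverse.

Choose these entries independently and uniformly from $\{0,1/D,\dots,(J-1)/D\}$. By the Schwartz–Zippel lemma [14], each determinant vanishes with probability at most $q/J$. There are at most $m^{q(q+1)}$ tuples, so for some choice none vanishes. Fix such a choice.

Each matrix $M=VE$ has entries in $D^{-1}\mathbb Z$ of magnitude at most $3qm$. Thus $|\det M|\ge D^{-q}$ and $\|M\|\le3q^2m$. The least singular value of $M$ is therefore at least $D^{-q}(3q^2m)^{1-q}=3q^2m\,\theta$.

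Suppose that a unit vector $w'\in\mathbb R^q$ and a number $t'$ satisfy $|\langle w',y_\pi\rangle-t'|\le\theta$ for more than $2^{q-1}$ patterns. An independent tuple among them gives $\|M^\top w'\|\le2\theta\sqrt q<3q^2m\,\theta$, a contradiction.

Finally, a unit vector $w=(w_1,\dots,w_n)\in\mathbb R^d$ has a block with $\|w_p\|\ge1/\sqrt n$. Condition on all patterns other than $\Pi_p$, and apply the previous paragraph to $w'=w_p/\|w_p\|$. At most $2^{q-1}$ of the $m^q$ values of $\Pi_p$ produce the event in (2). □

### A.2 The Network and the Task

In the formulas below, each linear term $z_i$ is computed as $\sigma(z_i+1)-1$, which is exact for $z_i\ge-1$.

**The last hidden layer.** Apply Lemma 1 with $b_{ij}=2(-1)^je_i$, and call the resulting perturbations $u'_{ij}$. For $z\in\mathbb R^q$, define

$$\varphi(z)=\sum_iz_i+\sum_{i,j}2(-1)^j\,\sigma\Big(z_i-j+\tfrac12+\tfrac{(-1)^j}{2}\langle u'_{ij},z\rangle\Big).$$

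This uses $mq$ units. If $\|z-\pi\|_\infty\le\frac14$, then $|z_i-j+\frac12|\ge\frac14$ and $|\langle u'_{ij},z\rangle|\le1/(16qm)$. So unit $(i,j)$ is active exactly when $j\le\pi_i$, and

$$\varphi(z)=\sum_i(-1)^{\pi_i}(z_i-\pi_i)+\sum_{j\le\pi_i}\langle u'_{ij},z\rangle .$$

The second sum has magnitude at most $\frac1{16}$. Hence $\varphi$ has a zero $z_\pi$ on the segment from $\pi-\frac18e_1$ to $\pi+\frac18e_1$, and

$$\varphi(z)=\langle a_\pi,z-z_\pi\rangle\quad\text{for }\|z-z_\pi\|_\infty\le\tfrac18,\qquad\text{where } a_\pi=\mathbf 1+\sum_{j\le\pi_i}(b_{ij}+u'_{ij}).\tag{3}$$

The vectors $a_\Pi$ are translates of the points in Lemma 1, so they satisfy (2). Their entries are within $\frac18$ of $\pm1$, so $1\le\|a_\Pi\|\le2\sqrt d$.

**The innermost task.** Given $\Pi$, fix an orthonormal basis of $a_\Pi^\perp$. Let $U$ be uniform on the centred cube of side $1/(8\sqrt d)$ in that basis, and let $\xi$ be independent and uniform on $[-\tau,\tau]$. Set

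$$X^\pm=z_\Pi+U+(\xi\pm2\tau)\,\frac{a_\Pi}{\|a_\Pi\|^2}.$$

Both variables have densities. Since $\|X^\pm-z_\Pi\|\le\frac1{16}+3\tau\le\frac18$, they lie in $K$, and (3) gives

$$\sum_p\varphi(X^\pm_p)=\xi\pm2\tau .\tag{4}$$

**The copying layers.** Apply Lemma 1 again with $b_{ij}=e_i$, obtaining perturbations $u_{ij}$ and points $y_\pi$. These satisfy $\|y_\pi-\pi\|_\infty\le\frac18$. The function $\kappa(t)=\sigma(2t+\frac12)-\sigma(2t-\frac12)$ equals 0 for $t\le-\frac14$ and 1 for $t\ge\frac14$. Define

$$F(z)=\frac1\lambda\Big(z-\sum_{i,j}(e_i+u_{ij})\,\kappa\big(z_i-j+\tfrac12\big)\Big).$$

This uses $(2m-1)q$ units, and $F(z)=(z-y_\pi)/\lambda$ whenever $\|z-\pi\|_\infty\le\frac14$. Because $\lambda m\le\frac18$, applying $F$ to each patch gives

$$F(y_\Pi+\lambda x)=x\quad\text{for }x\in K,\qquad\text{and}\qquad y_\Pi+\lambda K\subset K.\tag{5}$$

**The full task.** Let $\Pi^1,\dots,\Pi^{L-1}$ be independent copies of $\Pi$, also independent of $X^\pm$. Define $\Phi_0(x)=x$ and $\Phi_l(x)=\Phi_{l-1}(y_{\Pi^l}+\lambda x)$. By (5), the boxes $K_l=\Phi_l(K)$ are nested. Let $\mathbb P$ and $\mathbb Q$ be the laws of $\Phi_{L-1}(X^+)$ and $\Phi_{L-1}(X^-)$, and set

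$$f^*(x)=\sum_p\varphi\big(F^{\circ(L-1)}(x_p)\big).$$

Merging consecutive affine maps shows that $f^*$ is a patch network with $L$ hidden layers and $(2m-1)q$ channels. By (4) and (5), it is uniform on $[\tau,3\tau]$ under $\mathbb P$ and on $[-3\tau,-\tau]$ under $\mathbb Q$. Thus it solves the task.

### A.3 Proof of Theorem 1

We first treat affine features of the innermost task.

**Lemma 2.** *If $A$ is an affine map of rank below $d$ and $\tau\le\tau_0$, then the laws of $A(X^+)$ and $A(X^-)$ are at TV distance at most $2\eta$.*

*Proof.* Let $w$ be a unit vector in the kernel of the linear part of $A$. By (2), we have $|\langle w,a_\Pi\rangle|>\theta/\sqrt n$ except with probability $\eta$. Fix such a $\Pi$ and put $v=4\tau w/\langle w,a_\Pi\rangle$. Then

$$v=4\tau\,\frac{a_\Pi}{\|a_\Pi\|^2}+v_\perp,\qquad v_\perp\in a_\Pi^\perp,\qquad\|v_\perp\|\le\frac{4\tau\sqrt n}{\theta}.$$

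So $X^-+v$ is $X^+$ with $U$ replaced by $U+v_\perp$. Shifting a uniform distribution on a cube changes it in TV by at most the $\ell_1$ norm of the shift divided by the side length. Here this is at most

$$\sqrt d\,\|v_\perp\|\cdot8\sqrt d\le 32\tau d\sqrt n/\theta\le\eta .$$

Since $A(X^-+v)=A(X^-)$, the two conditional laws are within $\eta$. Averaging over $\Pi$ completes the proof. □

The next lemma is the layer-collapse argument of [9], with (2) in place of general position.

**Lemma 3.** *Fix a ReLU network with $T$ units in its first $L-1$ layers. Let $\mathcal E$ be the event, determined by $\Pi^1,\dots,\Pi^{L-1}$, that all these units are affine on $K_{L-1}$. Then $\Pr(\mathcal E^c)\le T\eta$.*

*Proof.* Let $\mathcal E_l$ be the event that all units in layers $1,\dots,l$ are affine on $K_l$; the event $\mathcal E_0$ always holds. Condition on values of $\Pi^1,\dots,\Pi^{l-1}$ for which $\mathcal E_{l-1}$ holds. The earlier units remain affine on $K_l\subset K_{l-1}$.

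Let $h$ be the pre-activation of a unit in layer $l$. On $K$, the function $h\circ\Phi_{l-1}$ is affine. It is therefore constant, or a multiple of $\langle w,x\rangle-t$ for some unit vector $w$. If $\sigma(h)$ is not affine on $K_l$, then we are in the second case and $\langle w,x\rangle=t$ somewhere on $y_{\Pi^l}+\lambda K$. This implies

$$|\langle w,y_{\Pi^l}\rangle-t|\le\lambda m\sqrt d\le\theta/\sqrt n ,$$

which has probability at most $\eta$ by (2). A union bound over units and layers proves the lemma. □

*Proof of Theorem 1.* Condition on $\Pi^1,\dots,\Pi^{L-1}$. On $\mathcal E$, the map $g\circ\Phi_{L-1}$ agrees on $K$ with an affine map into a space of dimension below $d$. By Lemma 2, the conditional TV distance is at most $2\eta$. Off $\mathcal E$ it is at most 1. By convexity of the TV distance and Lemma 3,

$$\mathrm{TV}_g\le2\eta+T\eta .$$

It remains to bound the distance between the supports. Take one point from each class. If their copy indices first differ at $\Pi^l$, then after undoing $\Phi_{l-1}$ they lie in cubes of radius $\frac14$ around distinct integer points. They are therefore at least $\lambda^{l-1}/2$ apart. If only the innermost indices $\Pi$ differ, the same argument gives $\lambda^{L-1}/2$. If all indices agree, (4) gives a distance of at least

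$$\lambda^{L-1}\cdot 2\tau/\|a_\Pi\|\ge\lambda^{L-1}\tau/\sqrt d .$$

For $\tau=\tau_0$, each of these bounds is at least $(d\,m^{q^3})^{-O(L)}$. □

### A.4 Proof of Theorem 2

Let $k$ be the largest integer below $1/\eta$. For a random vector $X$ in $K$, let $\mathbf m(X)$ list its moments of orders $1,\dots,k$. The set $\mathcal M$ of all such vectors is convex. Let $X^0=z_\Pi+U$, which is the common limit of $X^\pm$ as $\tau\to0$.

We claim that $\mathbf m(X^0)$ is an interior point of $\mathcal M$. Otherwise, a supporting hyperplane gives a nonzero polynomial $\psi$ of degree at most $k$ with $\psi\ge0$ on $K$ and $\mathbb E\psi(X^0)=0$. Then $\psi$ vanishes on a relatively open subset of each hyperplane $z_\Pi+a_\Pi^\perp$, and hence on the whole hyperplane.

All values of $\Pi$ that give one particular hyperplane have normals orthogonal to a common unit vector, since $d\ge2$. By (2), their total probability is at most $\eta$. So there are at least $1/\eta$ distinct hyperplanes. The polynomial $\psi$ is divisible by the product of their affine equations, so its degree is at least $1/\eta>k$. This contradiction proves the claim.

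As $\tau\to0$,

$$\frac{\mathbf m(X^-)-(1-\eta)\,\mathbf m(X^+)}{\eta}\ \longrightarrow\ \mathbf m(X^0).$$

For $\tau$ below a threshold depending only on $q$, $m$ and $n$, the left-hand side is therefore the moment vector of a distribution $\mu$ on $K$. Let $\widetilde X$ have the law of $X^+$ with probability $1-\eta$ and the law $\mu$ with probability $\eta$. Then $\mathbf m(\widetilde X)=\mathbf m(X^-)$, and the laws of $\widetilde X$ and $X^+$ are within $\eta$ in TV.

Define $\widetilde{\mathbb Q}$ by drawing $\Pi^1,\dots,\Pi^{L-1}$ independently of $\widetilde X$ and $X^-$, and returning $\Phi_{L-1}(\widetilde X)$ on $\mathcal E$ and $\Phi_{L-1}(X^-)$ otherwise. On $\mathcal E$, the map $Z\circ\Phi_{L-1}$ is affine on $K$, so the conditional moments of $Z$ up to order $k$ agree with those under $\mathbb Q$. Off $\mathcal E$, the conditional laws are identical. Finally, Lemma 3 gives

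$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb Q})\le\eta+\Pr(\mathcal E^c)\le(T+1)\eta.\qquad\square$$

### A.5 Proof of Theorem 3

Let $f(x)=\sum_p\varphi(x_p)$ solve the task, and let $h_1,\dots,h_N$ be the first-layer pre-activations of $\varphi$. The zero sets of the nonconstant $h_j$ divide $\mathbb R^q$ into at most $\sum_{i\le q}\binom Ni\le R$ open cells. These cells cover $\mathbb R^q$ up to a null set.

If $s\ge R$, select all cells. If $n=1$ and $s<R$, select the $s$ cells of largest $\mathbb P$-mass, or all cells if there are fewer. Let $\Omega$ be the union of the selected cells.

For a selected cell $C$, let $S_C=\{j:h_j>0\text{ on }C\}$ and

$$\beta_C=\sum_{j\in S_C}\sigma(-h_j)+\sum_{j\notin S_C}\sigma(h_j).$$

This function is zero on $C$ and positive on every other cell. For $\Lambda,B>0$, build the following network on each patch.

- **Layer 1** contains the $2N$ units $\sigma(\pm h_j)$. For each $C$, it also contains a copy of layer 2 of $\varphi$ in which $\sigma(h_j)$ is replaced by $h_j$ for $j\in S_C$ and by 0 otherwise. The pre-activations of this copy are affine in the input.
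- **Layer 2** contains, for each $C$, a copy of layer 3 of $\varphi$ with $\Lambda\beta_C$ subtracted from every pre-activation. It also contains the gate $\gamma_C=\sigma(1-\Lambda\beta_C)$.
- **Layers $3,\dots,L-1$** continue each copy with layers $4,\dots,L$ of $\varphi$. Every bias is multiplied by $\gamma_C$, and $\gamma_C$ is passed on unchanged.
- **Layer $L$** has one channel. It applies $\sigma$ to the sum over $C$ of the output of copy $C$, with the output bias $b$ replaced by $(b+B)\gamma_C$.

The number of channels is at most $\max\{(s+2)N,\ s(N+1)\}\le3sN$.

On $C$, copy $C$ outputs $\varphi+B$. At any point of another cell, all of its units from layer 2 onward vanish once $\Lambda$ is large enough. So for almost every $x$ and all sufficiently large $\Lambda$, the feature map $g$ of the last channel is

$$g_p(x)=\sigma\big(\varphi(x_p)+B\big)\,\mathbf 1\{x_p\in\Omega\},\qquad p=1,\dots,n.$$

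Consider the event that $g_p>0$ for all $p$ and $\sum_p(g_p-B)>0$. Let $\Lambda\to\infty$ and then $B\to\infty$. By dominated convergence, its probability under either class tends to the probability that all patches lie in $\Omega$ and $f(x)>0$.

Under $\mathbb Q$, this limit is 0. Under $\mathbb P$, it equals 1 if all cells were selected, and it is at least $s/R$ otherwise. Taking $B$ and then $\Lambda$ large enough proves both claims. □
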